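\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\begin{document}

\title{The critical dimension for Gaussian embeddings\\ into Lorentz spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest dimension in which a Gaussian matrix embeds Euclidean space into an $n$-dimensional Lorentz space with error $\eps\in(0,1/2)$ is determined up to universal constants, for all non-increasing weights and all $1\le p<\infty$. The same formula holds for every symmetric norm, up to an additive term of order $\ln n/\ln\ln n$.
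\end{abstract}

\section{Introduction}

Let $G$ be an $n\times k$ matrix with independent standard normal entries, let $X$ be a standard normal vector in $\R^n$, and let $|\cdot|$ be the Euclidean norm. The benchmark for what follows is Milman's form of Dvoretzky's theorem \cite{Mi}, as sharpened by Gordon \cite{Go} and Schechtman \cite{S1} and stated in the Gaussian language of Pisier \cite{Pi}.

\begin{theorem}\label{milman}
Let $\|\cdot\|$ be a norm on $\R^n$, $M=\E\|X\|$, $b=\max_{|\theta|=1}\|\theta\|$ and $0<\eps<1$. If $k\le d_0:=c\eps^2(M/b)^2$, then with probability at least $1-2e^{-d_0}$,
\begin{equation}\label{iso}
(1-\eps)M|x|\le\|Gx\|\le(1+\eps)M|x|\qquad\text{for all }x\in\R^k .
\end{equation}
\end{theorem}

For $0<\eps<1/2$, let $k(\eps)$ be the largest $k$ such that, with probability at least $1/2$, (\ref{iso}) holds for some $M>0$. We allow $M$ to depend on $G$, so $1\le k(\eps)\le n$, and an upper bound on $k(\eps)$ excludes every normalization.

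For a particular norm, $\eps^2$ need not be the right dependence. For $\ell_\infty^n$ it is $\eps/\ln(1/\eps)$, by work of Schechtman \cite{S2} and Tikhomirov \cite{Ti}. Paouris, Valettas and Zinn \cite{PVZ} treated $\ell_p^n$ and proved optimality in several cases, and Lytova and Tikhomirov \cite{LT} analysed the transition near $p=2\ln n$. Recently Pellegrino and Teixeira \cite{PT} computed the limiting distortion of random sections of $\ell_p^n$ in regimes where the error is of constant order. The existential problem, in which one good subspace suffices, behaves differently: there Klartag and Moshe \cite{KM} obtained polynomial dependence on $1/\eps$ from a non-Gaussian model.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{The closest earlier work is that of Fresen \cite{Fr}, who gave lower bounds on $k(\eps)$ for Lorentz spaces and improved the dependence on $p$ in \cite{PVZ}. We determine $k(\eps)$ for every Lorentz space, with constants independent of $n$, $\eps$, $p$ and the weight. This proves some of the bounds in \cite{Fr} optimal and replaces the others by optimal ones. Above dimension $\ln n/\ln\ln n$ the formula holds for all symmetric norms.}}

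\section{What is new}\label{new}

Write $x^*$ for the non-increasing rearrangement of $(|x_i|)_1^n$. A norm is \emph{symmetric} if $\|x\|=\|x^*\|$ for all $x$. The Lorentz norms are
\[
|x|_{\omega,p}=\Big(\sum_{i=1}^n\omega_i(x_i^*)^p\Big)^{1/p},\qquad 1=\omega_1\ge\dots\ge\omega_n\ge0,\quad 1\le p<\infty .
\]
The main result is Theorem \ref{main}. We first describe its consequences, starting with the weights $\omega_i=i^{-r}$ of the main theorem of \cite{Fr}.

\begin{corollary}\label{power}
Let $n\ge3$, $\omega_i=i^{-r}$ with $r\ge0$, and $1\le p<\infty$. Up to factors depending only on $r$ and $p$, $k(\eps)$ equals $1+d'$, where
\[
d'=\begin{cases}
n\eps^2 & r<1/2,\ p<2-2r\\
\min\{n\eps^2,\ n(\ln n)^{1-2/p}\eps^{2/p}\} & r<1/2,\ p=2-2r\\
\min\{n\eps^2,\ n^{2(1-r)/p}\eps^{2/p}\} & r<1/2,\ p>2-2r\\[1mm]
\dfrac{n\eps^2}{(\ln\ln n)^2+\ln(1+n\eps^2)} & r=1/2,\ p=1\\[3mm]
\min\Big\{\dfrac{n\eps^2}{(\ln n)^{p-1}\ln\ln n},\ n^{1/p}\eps^{2/p}\Big\} & r=1/2,\ p>1\\[3mm]
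\varphi(\eps V)\ln n & r>1/2 .
\end{cases}
\]
Here $\varphi(u)=u/\ln(e/u)$ for $u\le1$ and $\varphi(u)=u^{2/p}$ for $u\ge1$, and $V$ is $n^{1-r}(\ln n)^{-p/2}$, $\ln n$ or $1$ according as $r<1$, $r=1$ or $r>1$.
\end{corollary}

For $r<1/2$ and $r>1$ the lower bounds are in \cite{Fr}, and we show that they are optimal. For $1/2\le r\le1$ the lower bounds improve. When $1/2<r\le1$, \cite{Fr} has $u^2$ in place of $u/\ln(e/u)$. When $r=1/2$, it has $(\ln n)^p$ in place of the two denominators.

In the next two examples the constants implicit in $\asymp$ are universal.

\begin{corollary}\label{examples}
(a) For $\ell_p^n$ with $3\le p\le c\ln n$,
\[
k(\eps)\asymp1+\min\Big\{\frac{p^2n\eps^2}{2^p\ln p},\ p(n\eps)^{2/p}\Big\}.
\]
(b) For $\|x\|=x_1^*+\dots+x_j^*$, with $1\le j\le n$ and $\Lambda=\ln(en/j)$,
\[
k(\eps)\asymp1+\frac{j\Lambda^2\eps^2}{\ln(e\Lambda)}\quad(\eps\le1/\Lambda),\qquad
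k(\eps)\asymp1+\frac{j\Lambda\eps}{\ln(1/\eps)}\quad(\eps\ge1/\Lambda).
\]
\end{corollary}

In (a), \cite{Fr} has $c^pn\eps^2$ as the first term of the minimum. In (b), it gives $cj\Lambda\eps^2$.

We turn to general weights. Put $L_i=\ln(en/i)$ and $\ell=L_1$, and divide $\{1,\dots,n\}$ into the blocks
\[
B_s=\{i:2^s\le\ln(eL_i)<2^{s+1}\},\qquad s=0,1,2,\dots
\]
For $1\le k\le n$ put $L=L_k$ and $m=k/L$. For $a\in\R^n$ write $a(u)=|a_{\lceil u\rceil}|$, and define $N_k(a)=H_k(a)+I_k(a)+T_k(a)$, where
\begin{gather*}
H_k(a)=\Big(k\int_0^m a(u)^2\,du\Big)^{1/2},\qquad
I_k(a)=\frac{k}{\sqrt L}\int_m^k a(u)\frac{du}{u},\\
T_k(a)=\sum_{s\ge0}\Big(k2^s\sum_{i\in B_s,\ i>k}\frac{a_i^2}{L_i}\Big)^{1/2}.
\end{gather*}

\begin{corollary}\label{weights}
For a Lorentz norm and $1\le k\le n$, set
\[
W=\sum_{i=1}^n\omega_iL_i^{p/2},\qquad b_i=\omega_iL_i^{(p-1)/2},\qquad R_k=N_k(b)+P_k .
\]
Here $P_k=0$ if $m<1$. If $m\ge1$, then $P_k=k^{p/2}\big(\sum_{i\le m}\omega_i^{2/(2-p)}\big)^{1-p/2}$ for $p<2$ and $P_k=k^{p/2}$ for $p\ge2$. Let $0<\eps<1/2$.

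If $R_k\le c^p\eps W$, then with probability at least $1-e^{-k}$, (\ref{iso}) holds with $M$ the median of $\|X\|$. If $k\ge C$ and $R_k\ge C^p\eps W$, then with probability at least $1-2e^{-ck}$, (\ref{iso}) fails for every $M$.
\end{corollary}

A variational formula removes the factors $c^p$ and $C^p$. Let $\xi=\E X^*$, and let $\cC$ be the cone of non-negative non-increasing vectors. For a symmetric norm, let $\cA$ be the set of $a\in\cC$ with dual norm at most $1$, and define
\begin{equation}\label{Delta}
\Delta_k(\lambda)=\frac1{\|\xi\|}\max_{a\in\cA}\big(\langle a,\xi\rangle+\lambda N_k(a)\big)-1,\qquad
d(\eps)=\max\{k\le n:\Delta_k(1)\le\eps\},
\end{equation}
with $\max\emptyset=0$.

\begin{theorem}[short form of Theorem \ref{main}]\label{short}
Let $0<\eps<1/2$. For every Lorentz norm, $k(\eps)\asymp1+d(\eps)$. For every symmetric norm, $k(\eps)+\nu\asymp d(\eps)+\nu$, where $\nu=\ell/\ln(e\ell)$. The constants are universal.
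\end{theorem}

Like those of \cite{Fr}, these results concern the map $G$ as in (\ref{iso}). The converse statements do not bound the Banach--Mazur distance of its range from below.

\section{The main engines}

We use four known results. The first follows from Schechtman's lemma \cite{S1}, which says that for unit vectors $\theta,\theta'$ the increment $f(G\theta)-f(G\theta')$ is subgaussian with constant $C|\theta-\theta'|\mathrm{Lip}(f)$. One applies the tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ve} to a cap.

\begin{theorem}\label{cap}
Let $f:\R^n\to\R$ be Lipschitz, $\theta_0\in S^{k-1}$, $0<\delta\le2$ and $t\ge k$. With probability at least $1-e^{-t}$, all $\theta\in S^{k-1}$ with $|\theta-\theta_0|\le\delta$ satisfy $|f(G\theta)-f(G\theta_0)|\le C\delta\sqrt t\,\mathrm{Lip}(f)$. For $\delta=2$, Gaussian concentration allows $f(G\theta_0)$ to be replaced by $\E f(X)$.
\end{theorem}

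\begin{theorem}[Talagrand \cite{Ta}; see also \cite{Ma,Le}]\label{tal}
Let $\eta$ have independent standard exponential coordinates. For Borel $A\subset[0,\infty)^n$ and $t>0$,
\[
\PP\{\eta\in A\}\,\PP\{\eta\notin A+6\sqrt tB_2^n+9tB_1^n\}\le e^{-t}.
\]
Moreover, $\mathrm{Var}f(\eta)\le4\E|\nabla f(\eta)|^2$ for Lipschitz $f$.
\end{theorem}

The usual statement is for the two-sided exponential law, and this one follows by taking absolute values.

\begin{theorem}[Nelson \cite{Ne}]\label{hyper}
Let $g,g_\rho$ be jointly normal standard variables with correlation $\rho$, and let $\kappa=(1-|\rho|)/(1+|\rho|)$. For Borel sets $A,A'\subset\R$,
\[
\PP\{g\in A,\ g_\rho\in A'\}\le\big(\PP\{g\in A\}\PP\{g\in A'\}\big)^{(1+\kappa)/2}.
\]
\end{theorem}

\begin{theorem}[Ehrhard \cite{Eh}]\label{ehr}
If $f$ is convex and $\Phi$ is the standard normal distribution function, then $t\mapsto\Phi^{-1}(\PP\{f(G)\le t\})$ is concave.
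\end{theorem}

\section{Key methods}

A symmetric norm is a maximum of functions $x\mapsto\langle a,x^*\rangle$ with $a\in\cC$. We show that $N_k(a)$ is the size of the largest deviation of $\langle a,(G\theta)^*\rangle$ from its mean, over $\theta\in S^{k-1}$.

For the upper bound we write Gaussian order statistics as images of exponential ones. Near rank $i$ this map contracts by a factor $\sqrt{L_i}$, which Gaussian concentration does not detect. R\'enyi's representation was used for order statistics in this way by Boucheron and Thomas \cite{BT}, and also in \cite{Fr}. To keep most of the gain over the whole sphere, we use a different net for each block of ranks. Uniform comparisons of the sorted vector $G\theta$ with Gaussian quantiles, in other metrics, are due to Bartl and Mendelson \cite{BM1,BM2}.

For the lower bound we perturb the law of $X$ so that its order statistics increase. A second moment argument then finds a direction $\theta$ for which $G\theta$ resembles the perturbed vector. Such arguments occur in projection pursuit; see Montanari and Zhou \cite{MZ}, who take $k$ proportional to $n$. Finally Theorem \ref{ehr} raises the probability to $1-e^{-ck}$, following an idea of Paouris and Valettas \cite{PV}.

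\section{Notation and conventions}

The letters $c,C$ stand for positive universal constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We write $a1_U$ for the restriction of $a$ to a set $U$ of indices. The functionals $H_k,I_k,T_k$ are seminorms, non-decreasing in each $|a_i|$. The map $x\mapsto x^*$ is $1$-Lipschitz. We set
\[
Z(x)=\big(\sqrt{L_i}\,(x_i^*-\xi_i)\big)_{i=1}^n,\qquad K=k\ln(eL).
\]
The following facts are used without comment.
\begin{itemize}
\item The function $u\ln(en/u)$ increases on $(0,n]$, and $\sum_{i\le j}L_i\le2jL_j$.
\item We have $K\le kL\le n$. Also $L_i\ge L/2$ for $i\le K$, and $L_i\le2L$ for $i\ge m$.
\item If $m\ge1$ then $\ell=L+\ln k\le2k$. If $m<1$ then $k<\ell\le2L$.
\end{itemize}

Define $Q$ by $\PP\{|g|>Q(y)\}=e^{-y}$. The hazard rate of $|g|$ at $t$ is increasing and comparable to $1+t$. Hence $Q$ is concave, $Q'(y)\asymp(1+y)^{-1/2}$, and
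\begin{equation}\label{Q}
Q(y')-Q(y)\asymp\frac{y'-y}{\sqrt{1+y'}}\qquad(0\le y\le y').
\end{equation}
By R\'enyi's representation, $X_i^*=Q(E_i)$, where $E_i=\sum_{j\ge i}\eta_j/j$ and the $\eta_j$ are independent standard exponential variables. The mean $\mu_i$ of $E_i$ lies in $[L_i-1,L_i]$, and its variance is at most $2/i$. By Kolmogorov's inequality, the event
\[
\Omega=\{\max_i|E_i-\mu_i|\le3\}
\]
has probability at least $7/9$. On $\Omega$ we have $1+E_i\asymp L_i$ for all $i$.

\section{Lemmas}

\begin{lemma}\label{Nk}
Let $1\le j,k\le n$, $v\in\R^n$ and $a\in\cC$.
\begin{enumerate}
\item[(a)] $N_k(v)\le C\sqrt k|v|$. If $v$ is supported on $[1,j]$, then $T_k(v)\le C|v|\sqrt{k\ln(eL_j)/L_j}$.
\item[(b)] $T_k(a1_{[1,K]})\le C(H_k(a)+I_k(a))$.
\item[(c)] If $j\le k$, then $N_j(a)\le C\sqrt{j/k}\,N_k(a)$.
\item[(d)] $N_k(a)^2\ge ck\sum_ia_i^2\ln(eL_i)/L_i$.
\end{enumerate}
\end{lemma}

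\begin{proof}
(a) Let $v$ be supported on $[1,j]$, with $j\in B_{s_0}$. The block $s_0$ contributes at most $|v|\sqrt{k\ln(eL_j)/L_j}$ to $T_k(v)$, and earlier blocks contribute nothing. A block $s>s_0$ contributes at most $|v|(k2^se^{1-2^s})^{1/2}$. These terms decay geometrically, and the first is at most $|v|\sqrt{2k\ln(eL_j)/L_j}$. This proves the second claim. For the first, take $j=n$ and note that $H_k(v),I_k(v)\le\sqrt k|v|$, by Cauchy--Schwarz.

(b) Write $A=H_k(a)+I_k(a)$. Since $a$ is non-increasing,
\begin{equation}\label{point}
a(u)\ln(eu/m)\le A\sqrt L/k\qquad(m\le u\le k).
\end{equation}
Apply (a) to $a1_{(k,K]}$, whose length is at most $a_k\sqrt K$, and use (\ref{point}) with $u=k$.

(c) Let $m'=j/L_j\le m$. Clearly $H_j(a)\le\sqrt{j/k}\,H_k(a)$. Splitting the integral at $m$, and using Cauchy--Schwarz on $[m',m]$, gives $I_j(a)\le\sqrt{j/k}\,H_k(a)+(j/k)I_k(a)$. By (a),
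\[
T_j(a)\le\sqrt{j/k}\,T_k(a)+C\Big(\frac{j\ln(eL)}{L}\int_0^ka(u)^2du\Big)^{1/2}.
\]
Now $\int_0^ma^2\le A^2/k$, and (\ref{point}) gives $\int_m^ka^2\le CA^2L/(k\ln^2(eL))$. So the last term is at most $C\sqrt{j/k}\,A$.

(d) By (c) it suffices to take $k=1$. Then $H_1(a)+I_1(a)=a_1\ln(e\ell)/\sqrt\ell$ and $T_1(a)^2\ge\frac12\sum_{i>1}a_i^2\ln(eL_i)/L_i$.
\end{proof}

\begin{lemma}\label{order}
For all $i$ and all $v\in\R^n$, with $\xi_{n+1}=0$:
\begin{enumerate}
\item[(a)] $\E(X_i^*-Q(\mu_i))^2\le C/(iL_i)$, and hence $\E Z_i(X)^2\le C/i$.
\item[(b)] $\E\langle v,Z(X)\rangle^2\le C|v|^2$.
\item[(c)] $\xi_i\le Q(L_i)\le C\sqrt{L_i}$ and $\xi_i-\xi_{i+1}\asymp1/(i\sqrt{L_i})$. If $i\le\lceil n/2\rceil$, then $\xi_i\ge c\sqrt{L_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{Q}). Chebyshev's inequality gives $\PP\{1+E_i<L_i/2\}\le8/L_i^2$, so $\E(1+E_i)^{-1}\le C/L_i$. Regard $(E_i)$ as the rearrangement of an exponential sample. The variance inequality in Theorem \ref{tal} bounds the left side of (b) by $4\sum v_i^2L_i\E Q'(E_i)^2\le C|v|^2$.

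The first claim in (c) is Jensen's inequality. By (\ref{Q}), $\xi_i-\xi_{i+1}\asymp i^{-1}\E[\eta_i(1+E_i)^{-1/2}]$. Bound this above by Cauchy--Schwarz, and below by restricting to $\Omega\cap\{\eta_i\ge1/2\}$. Summing gives $\xi_i\ge c\mu_i/\sqrt{L_i}$, and $\mu_i\ge cL_i$ for $i\le\lceil n/2\rceil$.
\end{proof}

\begin{lemma}\label{uniform}
Let $\tau\ge1$ and $q=k\tau$. Let $F$ be a seminorm such that $F\circ Z$ is $e^\tau$-Lipschitz and
\[
F(z)\le|z|_{(q)}:=q^{-1/2}\sum_{i\le q}|z_i|+\Big(\sum_{i>q}z_i^2\Big)^{1/2}.
\]
With probability at least $1-e^{-5q}$, $\max_{\theta\in S^{k-1}}F(Z(G\theta))\le4\E F(Z(X))+C\sqrt q$.
\end{lemma}

\begin{proof}
Let $(\mathcal Hy)_i=\sum_{j\ge i}y_j/j$, so that $E=\mathcal H\eta$. Hardy's inequality gives $|\mathcal Hy|_{(q)}\le C|y|$. Since $|\mathcal Hw|_1\le|w|_1$ and $|(\mathcal Hw)_i|\le|w|_1/i$, we also have $|\mathcal Hw|_{(q)}\le C|w|_1/\sqrt q$.

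Let $A$ be the set of $\eta$ for which $\Omega$ holds and $F(Z)\le4\E F(Z)$. Its probability exceeds $1/2$. By Theorem \ref{tal}, with probability at least $1-2e^{-10q}$ there is $\eta'\in A$ with $\eta-\eta'\in C\sqrt qB_2^n+CqB_1^n$. The corresponding vectors then satisfy $|E-E'|_{(q)}\le C\sqrt q$. As $1+E_i'\ge cL_i$, (\ref{Q}) gives $|Z_i-Z_i'|\le C|E_i-E_i'|$. Thus $F(Z)\le4\E F(Z)+C\sqrt q$.

Apply this at each point of an $e^{-\tau}$-net of $S^{k-1}$ with at most $(1+2e^\tau)^k\le e^{2q}$ points. Apply Theorem \ref{cap} around each of them, with $\delta=e^{-\tau}$ and $t=10q$. The total probability of failure is at most $3e^{-8q}$.
\end{proof}

Let $X_\rho=\rho X+\sqrt{1-\rho^2}X'$, where $X'$ is an independent copy of $X$.

\begin{lemma}\label{plant}
Let $k\ge4$, and let $Y$ have density $f$ with respect to the law of $X$. Suppose that $\E f(X)f(X_\rho)\le A(1-\rho^2)^{-k/4}$ for all $|\rho|<1$. Then for every open $U\subset\R^n$,
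\[
\PP\{G\theta\in U\text{ for some }\theta\in S^{k-1}\}\ge cA^{-1}\PP\{Y\in U\}^2 .
\]
\end{lemma}

\begin{proof}
Let $\bar f$ be the average of $(f1_U)(G\theta)$ over the sphere, so that $\E\bar f=\PP\{Y\in U\}$. The inner product of two independent uniform directions has density proportional to $(1-\rho^2)^{(k-3)/2}$. Therefore
\[
\E\bar f^{\,2}\le A\,\frac{\mathrm B(1/2,k/4-1/2)}{\mathrm B(1/2,k/2-1/2)}\le CA .
\]
Now use $\PP\{\bar f>0\}\,\E\bar f^{\,2}\ge(\E\bar f)^2$.
\end{proof}

\section{Order statistics over the sphere}

For $\theta\in S^{k-1}$ we write $x=(G\theta)^*$ and $h=x-\xi$.

\begin{proposition}\label{upper}
Let $1\le k\le n$ and fix $a^0\in\cC$. With probability at least $1-e^{-k}$ the following holds for all $\theta\in S^{k-1}$. We have $|h|\le C\sqrt{k+\ell}$, and
\begin{equation}\label{lin}
|\langle a,h\rangle|\le CN_k(a)
\end{equation}
in each of these situations:
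\begin{enumerate}
\item[(a)] $a=a^0$;
\item[(b)] $a\in\cC$ is arbitrary and $k\ge\ell/\ln(e\ell)$;
\item[(c)] $a^0_i=\omega_i\xi_i^{p-1}$ and $a_i=\omega_ix_i^{p-1}$, for a fixed Lorentz norm $|\cdot|_{\omega,p}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $y\mapsto|y^*-\xi|$ is $1$-Lipschitz, with mean at most $C\sqrt\ell$ by Lemma \ref{order}(a). So the bound on $|h|$ follows from Theorem \ref{cap} with $t=5k$. Below, Lemma \ref{uniform} is used at most five times for each $s\ge0$, always with $\tau=2^s$ and $q=k2^s$. The total probability of failure is then at most $11e^{-5k}\le e^{-k}$.

\medskip\noindent\textbf{Ranks $i\le K$.} We claim that for all $a\in\cC$,
\begin{equation}\label{head}
\sum_{i\le K}a_i|h_i|\le C(H_k(a)+I_k(a)).
\end{equation}
If there are indices $i<m$, then $|h|\le C\sqrt k$, so these indices contribute at most $CH_k(a)$. Divide the others into the sets
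\[
\Gamma_s=\{i\le K:2^s\le\ln(ei/m)<2^{s+1}\}.
\]
If $\Gamma_s$ contains an index larger than $k$, then $\ln(eL)<2\tau$ and $K<2q$. Hence always $\Gamma_s\subset[1,2q]$, and $F(z)=(2q)^{-1/2}\sum_{\Gamma_s}|z_i|$ satisfies $F\le|\cdot|_{(q)}$ and $\E F(Z(X))\le C\sqrt q$. Since $\#\Gamma_s\le me^{2\tau}$ and $L_i\le2L$ on $\Gamma_s$, the function $F\circ Z$ is $e^\tau$-Lipschitz. Lemma \ref{uniform} gives
\[
\sum_{i\in\Gamma_s}|h_i|\le Ck2^s/\sqrt L .
\]
On $\Gamma_s$ we have $a_i\le a(u_s)$, where $u_s=me^{2^s-1}$. Moreover
\[
\sum_{s:\,u_s\le K}2^sa(u_s)\le a(m)+2\int_m^Ka(u)\frac{du}u\le a(m)+4\int_m^ka(u)\frac{du}u,
\]
because $K/k\le k/m$. As $ka(m)/\sqrt L\le H_k(a)$, this proves (\ref{head}).

\medskip\noindent\textbf{Ranks $i>K$.} Fix $U\subset(K,n]$ and put $U_s=U\cap B_s$. If $U_s\neq\emptyset$ then $\tau\le\ln(eL)$, so all its indices exceed $q$. Also $L_i\le e^{2\tau}$ on $U_s$. Thus Lemma \ref{uniform} applies to $F(z)=|\langle v,z\rangle|$ for any unit vector $v$ supported on $U_s$. Take $v_i$ proportional to $a^0_i/\sqrt{L_i}$, use Lemma \ref{order}(b), and sum over $s$:
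\begin{equation}\label{fixed}
\Big|\sum_{i\in U}a^0_ih_i\Big|\le CT_k(a^01_U).
\end{equation}
With $U=(K,n]$ this proves (a).

Lemma \ref{uniform} also applies to $F(z)=|z1_{U_s}|$. By Lemma \ref{order}(a) and Cauchy--Schwarz we conclude:
\begin{equation}\label{all}
\text{if }\sum_{i\in U_s}\frac1i\le Ck2^s\text{ for all }s,\text{ then }\sum_{i\in U}a_i|h_i|\le CT_k(a)\text{ for all }a\in\cC .
\end{equation}
If $j=\min B_s$, then $\sum_{B_s}1/i\le L_j\le2^{s+1}\ell/\ln(e\ell)$. This proves (b).

\medskip\noindent\textbf{Proof of (c).} For bounded $n$, (\ref{all}) applies to $U=(K,n]$. By this and (b), we may assume that $n$ is large and $k\le\ell$. Then $|h|\le C\sqrt\ell$.

Let $D=(2\ell^7,n/2]$. A block which meets $[1,2\ell^7]$ has $2^s\ge c\ln\ell$, so (\ref{all}) applies to $U=(K,n]\setminus D$. Only the sum over $D$ remains.

Let $\ell^7\le i\le n/2$ and $t=\lceil\ell^5\rceil$. Each of the intervals $[i-t,i)$ and $(i,i+t]$ contains an index $j$ with $|h_j|\le|h|/\sqrt t\le C\ell^{-2}$. For these indices $|\xi_j-\xi_i|\le C\ell^{-2}$, by Lemma \ref{order}(c). Since $x$ is monotone, $|h_i|\le C\ell^{-2}$.

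Now let $i\in D$ and $i'=\lceil i/2\rceil$. We have $c\le\xi_i\le\xi_{i'}\le C\sqrt\ell$ and $\xi_{i'}-\xi_i\ge c/\sqrt\ell$. Hence $\alpha=x_i/x_{i'}$ and $\beta=\xi_i/x_{i'}$ are at most $1-c/\ell$, and $|\ln(\alpha/\beta)|\le C\ell^{-2}$. Uniformly in $p\ge1$,
\[
|\alpha^{p-1}-\beta^{p-1}|\le C(p-1)e^{-c(p-1)/\ell}\ell^{-2}\le C/\ell .
\]
So $v=(a-a^0)1_D$ satisfies $|v_i|\le Ca_{i'}/\ell$, and $|v|\le C|a|/\ell$. By (\ref{fixed}) with $U=D$, and Lemma \ref{Nk}(a) and (d),
\[
\Big|\sum_{i\in D}a_ih_i\Big|\le CT_k(a)+CT_k(v)+|v||h|\le CT_k(a)+\frac{C|a|}{\sqrt\ell}\le CN_k(a).\qedhere
\]
\end{proof}

\begin{proposition}\label{lower}
There is a universal $k_0$ such that for $k_0\le k\le n$ and each $a\in\cC$, with probability at least $1-e^{-ck}$,
\[
\Sigma:=\max_{\theta\in S^{k-1}}\langle a,h\rangle\ge cN_k(a).
\]
\end{proposition}

\begin{proof}
Assume $a\ne0$, and write $N=N_k(a)$, $H=H_k(a)$, $I=I_k(a)$ and $T=T_k(a1_{(K,n]})$. By Lemma \ref{Nk}(b), $\max\{H,I,T\}\ge cN$. By Lemmas \ref{order}(b) and \ref{Nk}(d), for any fixed set $U$ of indices,
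\begin{equation}\label{noise}
\PP\Big\{\sum_{i\in U}a_i(X_i^*-\xi_i)>-\zeta\Big\}\ge0.9,\qquad\text{where }\zeta=CN/\sqrt k .
\end{equation}
We treat the three terms separately and then amplify the probability.

\medskip\noindent\textbf{Case I: the term $T$.} We show that $\PP\{\Sigma>cT-\zeta\}\ge c$.

Choose $z\ge0$, supported on $(K,n]$, with $|z1_{B_s}|^2\le k2^s$ for all $s$ and $\sum a_iz_i/\sqrt{L_i}=T$. Only blocks with $2^s\le\ln(eL)$ occur, so $|z|^2\le2K$. For $j\ge1$ and a small universal $\delta>0$, put
\[
D_j=\{i:j\le L_i<j+1\},\qquad y_j=|z1_{D_j}|,\qquad w_j=\delta y_j\sqrt{e^j/n}.
\]
If $y_j\ne0$ then $ne^{1-j}>K$, so $w_j\le\delta\sqrt{2e}\le1$. The function
\[
\phi(t)=\sum_jw_j\big(1_{\{|t|>Q(j)\}}-e^{-j}\big)
\]
is even, exceeds $-1$, and has Gaussian mean zero. Let $Y$ have independent coordinates with density $1+\phi$ relative to the standard normal law.

Put $R(\rho)=n\E\phi(g)\phi(g_\rho)$. By Theorem \ref{hyper} and the trivial bound $e^{-\max\{j,j'\}}$,
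\[
e^{(j+j')/2}\,\PP\{|g|>Q(j),\,|g_\rho|>Q(j')\}\le\min\{e^{-|j-j'|/2},e^{-\kappa(j+j')/2}\}.
\]
Bound the minimum by the geometric mean and apply Young's convolution inequality. Since $j\ge L_i/2$ on $D_j$, we obtain
\[
R(\rho)\le C\delta^2\sum_jy_j^2e^{-\kappa j/2}\le C\delta^2k\sum_s2^s\exp(-\kappa e^{2^s-1}/4)\le C\delta^2k\ln(e/\kappa).
\]
The Hermite expansion of $\phi$ starts in degree two, so $R(\rho)\le4\rho^2R(1/2)$ for $|\rho|\le1/2$. Also $1-\rho^2\le4\kappa$. For small $\delta$ it follows that $R(\rho)\le-\frac k4\ln(1-\rho^2)$ for all $|\rho|<1$. The second moment in Lemma \ref{plant} equals $(1+R(\rho)/n)^n$, so that lemma applies with $A=1$.

For $y\ge0$,
\[
\PP\{|Y_1|>Q(y)\}=e^{-y}+\sum_jw_j\big(e^{-\max\{y,j\}}-e^{-y-j}\big).
\]
This is at least $e^{-y}$, and for $y\ge j$ it is at least $e^{-y}(1+w_j/2)\ge e^{-y+w_j/4}$. Couple each $|Y_i|$ monotonically with $|X_i|$. Then $Y^*\ge X^*$, and $Y_i^*\ge Q(E_i+w_j/4)$ whenever $E_i\ge j$.

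On $\Omega$ we have $j\le E_i\le j+8$ for $i\in D_{j+4}$. If $y_j\neq0$, then $\#D_{j+4}\ge cne^{-j}$, because $ne^{1-j}>k\ge k_0$. Hence, on $\Omega$,
\[
\sum_{i\in D_{j+4}}a_i(Y_i^*-X_i^*)\ge cy_j\sqrt{ne^{-j}/j}\,\max_{i\in D_j}a_i\ge c\sum_{i\in D_j}\frac{a_iz_i}{\sqrt{L_i}} .
\]
Sum over $j$ and use (\ref{noise}). We get $\langle a,Y^*-\xi\rangle>cT-\zeta$ with probability at least $1/2$, and Lemma \ref{plant} gives the claim.

\medskip\noindent\textbf{Case II: the term $H$, when $m\ge m_0$.} Here $m_0$ is a large universal constant. We show that $\PP\{\Sigma>cH-\zeta\}\ge c$.

Let $j=\lfloor m/m_0\rfloor$ and $a'=a1_{[1,j]}$. Choose $m_0$ so that
\[
\sum_{i\le j}\xi_i^2\le CjL_j\le Ck(2+\ln m_0)/m_0\le k/16 .
\]
Take $\theta=G^{\mathsf T}a'/|G^{\mathsf T}a'|$. With probability at least $0.9$,
\[
\langle a',G\theta\rangle=|G^{\mathsf T}a'|\ge\tfrac12\sqrt k|a'| .
\]
The direction $\theta$ depends only on the first $j$ rows, so the last $n-j$ coordinates of $G\theta$ are independent standard normal variables. Complete them by $j$ new variables to a copy of $X$. The $(i-j)$th largest of their absolute values is at least $X_i^*$. Therefore, on the event above,
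\[
\Sigma\ge\tfrac14\sqrt k|a'|+\sum_{i>j}a_i(X_i^*-\xi_i).
\]
By monotonicity $k|a'|^2\ge H^2/(2m_0)$, and (\ref{noise}) gives the claim.

\medskip\noindent\textbf{Case III: the term $I$, and the term $H$ when $m<m_0$.} Let $J=\lceil k/\sqrt L\rceil\le k$. We show that $\PP\{\Sigma>cI-\zeta\}\ge c20^{-J}$, and that $I$ may be replaced by $H$ if $m<m_0$.

For $i\le J$ put
\[
u_i=\frac1{12}\int_{i-1}^i\min\{L,k/v\}\,dv,\qquad \pi_i=e^{-L_i-u_i},\qquad t_i=Q(L_i+u_i).
\]
Fix disjoint sets $\Pi_1,\dots,\Pi_J$ of $n'=\lfloor n/J\rfloor$ coordinates each. Form $Y$ from $X$ as follows: choose one coordinate uniformly in each $\Pi_i$, and change its absolute value from $Q(y)$ to $Q(y+L_i+u_i)$. By the memoryless property of the exponential law, the density of $Y$ relative to $X$ is
\[
f(v)=\prod_{i\le J}\frac1{n'\pi_i}\sum_{j\in\Pi_i}1_{\{|v_j|>t_i\}} .
\]
Using Theorem \ref{hyper}, $n'\ge n/(2J)$ and $\pi_i\le e^{-L}$,
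\[
\E f(X)f(X_\rho)\le\prod_{i\le J}\Big(1+\frac{\pi_i^{\kappa-1}}{n'}\Big)\le\prod_{i\le J}\frac{7J}{i}e^{(u_i-\kappa L)_+}\le20^J\exp\sum_{i\le J}(u_i-\kappa L)_+ .
\]
The last sum vanishes if $\kappa\ge1/12$. Otherwise, by Jensen's inequality, it is at most
\[
\frac1{12}\int_0^{m/(12\kappa)}\min\{L,k/v\}\,dv=\frac k{12}\ln\frac e{12\kappa}\le\frac k4\ln\frac1{1-\rho^2}.
\]
So Lemma \ref{plant} applies with $A=20^J$.

We have $Y^*\ge X^*$. Since $(t_i)$ is non-increasing, also $Y_i^*\ge t_i$ for $i\le J$. By Lemma \ref{order}(c), (\ref{Q}) and $u_i\le L_i$,
\[
\langle a,Y^*-\xi\rangle\ge c\sum_{i\le J}\frac{a_iu_i}{\sqrt{L_i}}+\sum_{i>J}a_i(X_i^*-\xi_i).
\]
The first sum is at least $ckL^{-1/2}\int_m^Ja(u)\,du/u$. This is at least $cI$, because $J\ge\sqrt{mk}$ and $a$ is non-increasing. If $m<m_0$, then $u_1\ge ck$ and $L_1\le CL$, so the term $i=1$ alone is at least $ca_1k/\sqrt L\ge cH$. Now (\ref{noise}) and Lemma \ref{plant} give the claim.

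\medskip\noindent\textbf{Amplification.} The variable $\Sigma$ is a convex function of $G$. By Theorem \ref{ehr}, $\Psi(t)=\Phi^{-1}(\PP\{\Sigma\le tN\})$ is concave. Proposition \ref{upper}(a) gives a universal $C_1>1$ such that $\Psi(C_1)\ge\sqrt k$ for $k\ge k_0$. Put $\beta=1/(32C_1^2)$, and suppose that for some $t\in(0,1]$,
\begin{equation}\label{seed}
\PP\{\Sigma>tN\}\ge e^{-\beta t^2k}.
\end{equation}
Then $\Psi(t)\le t\sqrt k/(4C_1)$. Write $t=(1-\lambda)t/2+\lambda C_1$, where $t/(2C_1)\le\lambda<1$. Concavity gives $\Psi(t/2)\le-t\sqrt k/(4C_1)$, and hence
\[
\PP\{\Sigma\le tN/2\}\le e^{-\beta t^2k}.
\]

It remains to check (\ref{seed}) for a universal $t$. The three cases give a universal $t_0\le1$ with $\PP\{\Sigma>t_0N\}\ge c20^{-J}$ for large $k$. Choose $L_0\ge e$ with $(\ln20)/\sqrt{L_0}\le\beta t_0^2/2$. If $L\ge L_0$ and $k_0$ is large, (\ref{seed}) holds with $t=t_0$. If $L<L_0$ and $k_0\ge m_0L_0$, then $m\ge m_0$ and $I\le H\ln L_0$. Cases I and II then give $\PP\{\Sigma>tN\}\ge c$ for another universal $t$, which implies (\ref{seed}) for large $k_0$.
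\end{proof}

\section{Statement and proof of the main result}

\begin{theorem}\label{main}
Let $\|\cdot\|$ be a symmetric norm on $\R^n$, with $\Delta_k$ and $d(\eps)$ as in (\ref{Delta}). Put $\nu=1$ if it is a Lorentz norm, and $\nu=\ell/\ln(e\ell)$ otherwise. The following hold with universal constants.
\begin{enumerate}
\item[(i)] If $\nu\le k\le n$, then with probability at least $1-e^{-k}$,
\[
\max_{\theta\in S^{k-1}}\Big|\frac{\|G\theta\|}{\|\xi\|}-1\Big|\le\Delta_k(C_0).
\]
\item[(ii)] If $C\nu\le k\le n$, then with probability at least $1-2e^{-ck}$,
\[
\max_{\theta\in S^{k-1}}\frac{\|G\theta\|}{\|\xi\|}\ge1+\Delta_k(c_0),\qquad
\min_{\theta\in S^{k-1}}\frac{\|G\theta\|}{\|\xi\|}\le1+\frac{\Delta_k(c_0)}{10}.
\]
\item[(iii)] Let $0<\eps<1/2$ and $d=d(\eps)$. If $\max\{k,\nu\}\le cd$, then with probability at least $1-e^{-cd}$, (\ref{iso}) holds with $M$ the median of $\|X\|$. If $k\ge C(d+\nu)$, then with probability at least $1-2e^{-ck}$, (\ref{iso}) fails for every $M>0$.
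\end{enumerate}
\end{theorem}

\begin{proof}
We have $\|y\|=\max_{a\in\cA}\langle a,y^*\rangle$. The function $\Delta_k$ is convex and increasing, and vanishes at $0$. Together with Lemma \ref{Nk}(c), this gives
\begin{equation}\label{scale}
\Delta_k(t\lambda)\le t\Delta_k(\lambda)\quad(0\le t\le1),\qquad
\Delta_j(\lambda)\le\Delta_k\big(C\lambda\sqrt{j/k}\big)\quad(j\le k).
\end{equation}

(i) Choose $a^0,a\in\cA$ with $\langle a^0,\xi\rangle=\|\xi\|$ and $\langle a,x\rangle=\|x\|$. For a Lorentz norm, H\"older's inequality lets us take them proportional to $(\omega_i\xi_i^{p-1})$ and $(\omega_ix_i^{p-1})$. On the event of Proposition \ref{upper}, both satisfy (\ref{lin}). Hence
\[
\|\xi\|-C_0N_k(a^0)\le\langle a^0,x\rangle\le\|x\|\le\langle a,\xi\rangle+C_0N_k(a),
\]
and (i) follows from the definition of $\Delta_k$.

(ii) Let $c_0$ be the constant multiplying $N_k$ in Proposition \ref{lower}. Apply that proposition to a maximizer in the definition of $\Delta_k(c_0)$. This gives the first inequality. For the second, apply (i) to the first $j=\lceil ck\rceil\ge\nu$ columns of $G$. For small $c$, (\ref{scale}) gives $\Delta_j(C_0)\le\Delta_k(c_0)/10$.

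(iii) For the first claim, add columns to $G$ until there are $j=\lceil cd\rceil\le2cd$ of them. By (\ref{scale}), $\Delta_j(C_0)\le\Delta_d(1)/4\le\eps/4$. By (i), with probability at least $1-e^{-j}>1/2$, every $\|G\theta\|$ lies between $(1-\eps/4)\|\xi\|$ and $(1+\eps/4)\|\xi\|$. The median of $\|X\|$ must lie in this interval too, and (\ref{iso}) follows.

The second claim is trivial for $k>n$, since $G$ then has a kernel. For $k\le n$, (\ref{scale}) gives $\Delta_k(c_0)\ge10\Delta_{d+1}(1)$, so
\begin{equation}\label{fail}
\Delta_k(c_0)\ge10\eps .
\end{equation}
Whenever (\ref{fail}) and the event in (ii) hold, the ratio of the maximum to the minimum is at least $(1+10\eps)/(1+\eps)$. For $\eps<1/2$ this exceeds $(1+\eps)/(1-\eps)$.
\end{proof}

Theorem \ref{short} is immediate from (iii).

\section{The explicit cases}

Fix a Lorentz norm, and put $a_i^0=\omega_i\xi_i^{p-1}$ and $a_i=\omega_ix_i^{p-1}$. Convexity gives $\|x\|^p\le\|\xi\|^p+p\langle a,h\rangle$. By this and H\"older's inequality, on the event of Proposition \ref{upper},
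\begin{equation}\label{U}
-\frac{CN_k(a^0)}{\|\xi\|^p}\le\frac{\|G\theta\|}{\|\xi\|}-1\le\frac{CN_k(a)}{\|\xi\|^p}.
\end{equation}
In the other direction,
\begin{equation}\label{Lw}
\Delta_k(\lambda)\ge\frac{\lambda N_k(a^0)}{\|\xi\|^p},\qquad(1+\Delta_k(\lambda))^p\ge1+\frac{\lambda^pP_k}{\|\xi\|^p}.
\end{equation}
For the first inequality, test (\ref{Delta}) on $a^0/\|\xi\|^{p-1}$. For the second, assume $m\ge1$. The equality case of H\"older's inequality (or $y=\sqrt ke_1$, if $p\ge2$) gives $y\in\cC$ supported on $[1,m]$ with $|y|=\sqrt k$ and $\|y\|^p=P_k$. Since $\langle v,y\rangle\le H_k(v)$ for all $v$, we have $(1+\Delta_k(\lambda))\|\xi\|\ge\|\xi+\lambda y\|$. Finally $\|\xi+\lambda y\|^p\ge\|\xi\|^p+\lambda^pP_k$.

\begin{proof}[Proof of Corollary \ref{weights}]
By Lemma \ref{order}(c), $c^pW\le\|\xi\|^p\le C^pW$ and
\[
c^pa_i^0\le b_i\le C^p\big(a^0_i+a^0_{\lceil n/2\rceil}\big).
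\]
Lemma \ref{Nk} gives $N_k(1,\dots,1)\le C\sqrt{kn}$ and $N_k(a^0)\ge c\sqrt{kn}\,a^0_{\lceil n/2\rceil}$. So $N_k(a^0)$ and $N_k(b)$ agree up to a factor $C^p$.

For $i>m$ we have $iL_i\ge\max\{k,\ell\}$, and hence
\[
x_i\le i^{-1/2}\big(|\xi1_{[1,i]}|+|h|\big)\le C\sqrt{L_i}.
\]
Thus $a_i\le C^p(b_i+\omega_i|h_i|^{p-1}1_{\{i\le m\}})$ for all $i$. H\"older's inequality gives
\begin{equation}\label{hol}
\Big(k\sum_{i\le m}\omega_i^2|v_i|^{2p-2}\Big)^{1/2}\le C^pP_k\qquad\text{whenever }|v|\le C\sqrt k .
\end{equation}
If $m\ge1$ this applies to $v=h$. By Lemma \ref{Nk}(a), $N_k(a)\le C^pR_k$. The first claim now follows from (\ref{U}), passing to the median as before.

For the second claim, note that $(1+10\eps)^p-1\le2\cdot6^p\eps$. So $R_k\ge C^p\eps W$ and (\ref{Lw}) imply (\ref{fail}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{power}]
In this proof constants may depend on $r$ and $p$. The order of $W$ is $n^{1-r}$, $\ell^{1+p/2}$ or $\ell^{p/2}$ according as $r<1$, $r=1$ or $r>1$. We claim that in the six cases of the statement, in the same order,
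\[
R_k\asymp\begin{cases}
\sqrt k\,n^{1/2-r}\\
\sqrt k\,n^{1/2-r}+k^{p/2}\ell^{1-p/2}\\
\sqrt k\,n^{1/2-r}+k^{p/2}\\
\sqrt k\,\big(\ln(e\ell)+\sqrt{\ln k}\big)\\
\sqrt{k\ell^{p-1}\ln(e\ell)}+k^{p/2}\\
k\ell^{p/2-1}\ln(e\ell/k)\ \text{ for }k\le\ell,\qquad k^{p/2}\ \text{ for }k\ge\ell .
\end{cases}
\]
The corollary then follows from Corollary \ref{weights} on solving $R_k\asymp\eps W$.

For $m\ge1$, the order of $P_k/k^{p/2}$ is $m^{1-p/2-r}$, $(\ln(em))^{1-p/2}$ or $1$, according as $p$ is smaller than, equal to or larger than $2-2r$.

Let $r<1/2$. Lemma \ref{Nk}(a) and (d) give $N_k(b)\asymp\sqrt k\,n^{1/2-r}$. This dominates $P_k$ when $p<2-2r$, and dominates $k^{p/2}$ when $m<1$. When $p=2-2r$ it dominates $k^{p/2}\ell^{1-p/2}$ for $k\le\sqrt n$, while $\ln(em)\asymp\ell$ for $k>\sqrt n$ and large $n$. This proves the first three lines.

Let $r\ge1/2$. If $m<1$, direct integration gives
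\[
H_k(b)+I_k(b)\asymp k\ell^{p/2-1}\ln(e\ell/k),
\]
and both this quantity and $k^{p/2}$ are at most $C\sqrt{k\ell^{p-1}}$. If $m\ge1$, then $H_k(b)\le CP_k$ by (\ref{hol}) with $v_i=\sqrt{L_i}1_{\{i\le m\}}$, and $I_k(b)\le Ck^{p/2}m^{1-p/2-r}\le CP_k$. By Cauchy--Schwarz,
\[
T_k(b)^2\le2k\ln(eL)\sum_{i>k}i^{-2r}L_i^{p-2}.
\]
For $r>1/2$ this gives $T_k(b)\le Ck^{1-r}L^{p/2-1}\sqrt{\ln(eL)}$, which is at most $C(H_k(b)+I_k(b))$ by (\ref{point}). This proves the sixth line. For $r=1/2$ and $p>1$ it gives $T_k(b)^2\le Ck\ell^{p-1}\ln(e\ell)$. Lemma \ref{Nk}(d) gives the matching lower bound on $N_k(b)^2$, which proves the fifth line.

Finally let $r=1/2$ and $p=1$. Then $\sum_{B_s}1/(iL_i)\le C2^s$, so $T_k(b)\le C\sqrt k\ln(e\ell)$, and Lemma \ref{Nk}(d) again gives a matching lower bound. The fourth line follows, because $P_k\asymp\sqrt{k\ln(em)}$ for $m\ge1$ and $0\le\ln(k/m)\le\ln\ell$.
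\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
(a) The assumption on $p$ forces $n$ to be large. Let $S_t=\sum\xi_i^t$, where $2\le t\le2p$. For $i\le n/2$ and $u\in[i,i+1]$, Lemma \ref{order} and (\ref{Q}) give
\[
\big|Q(\ln(n/u))/\xi_i-1\big|\le C/(\sqrt iL_i)\le C/\ell .
\]
Hence $S_t\asymp\int_1^nQ(\ln(n/u))^tdu$. The integral over $(0,n)$ equals $n\E|g|^t$. The integral over $(0,1)$ is at most $(n\E|g|^{2t})^{1/2}\le\frac12n\E|g|^t$. Therefore $S_t\asymp n(t/e)^{t/2}$. With $\sigma^2=S_{2p-4}\ln p$, we get
\[
S_{2p}\asymp pS_{2p-2}\asymp p^2S_{2p-4},\qquad \frac{\sigma}{S_p}\asymp\frac{2^{p/2}}{p}\sqrt{\frac{\ln p}{n}} .
\]
By Markov's inequality, at least half of $S_{2p-2}$ comes from indices with $\xi_i^2\asymp p$. For these indices $L_i\asymp p$. Lemma \ref{Nk}(d) then gives $N_k(a^0)\ge c\sqrt k\,\sigma$.

For the upper bound, let $v_i=1+\xi_i^{p-1}$. Since $\sum_s2^s/(1+e^{2^s-1}/p)\le C\ln p$, Cauchy--Schwarz gives
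\[
T_k(v)^2\le Ck\ln p\sum_iv_i^2\Big(\frac1{L_i}+\frac1p\Big)\le Ck\sigma^2 .
\]
The set $U=\{i\le k\}\cup\{i:h_i>1/p\}$ has at most $Cp^2(k+\ell)$ elements, and $a_i\le ev_i$ outside $U$. By Lemma \ref{Nk}(a),
\[
N_k(a1_U)\le C^p\sqrt k\big(\sqrt{k+\ell}\,\ell^{(p-1)/2}+|h|^{p-1}\big)\le C^p\big(k^{p/2}+\ell^{2+p/2}\big).
\]
In the last step we distinguish $k\ge\ell^2$ from $k<\ell^2$ and use $p\ge3$. Since $\sigma\ge\sqrt n(cp)^{p/2}$, we have $C^p\ell^{2+p/2}\le\sigma$ for $p\le c\ln n$. Thus
\[
N_k(a)\le C\sqrt k\,\sigma+C^pk^{p/2},
\]
and the same holds for $a^0$, by taking $h=0$.

By (\ref{U}), the embedding succeeds if $\sqrt k\,\sigma\le c\eps S_p$ and $k^{p/2}\le c^p\eps S_p$. By (\ref{Lw}), condition (\ref{fail}) holds if $\sqrt k\,\sigma\ge C\eps S_p$ or $k^{p/2}\ge C^p\eps S_p$. Here we use that $P_k=k^{p/2}$ if $m\ge1$, while $k^{p/2}\le\sigma$ if $m<1$. Solving for $k$ proves (a).

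(b) Apply Corollary \ref{weights} with $p=1$ and $\omega=1_{[1,j]}$. Then $W\asymp j\sqrt\Lambda$, and $R_k\asymp N_k(\omega)$ because $P_k\le H_k(\omega)$.

For $k\le j$ we have $H_k(\omega)+I_k(\omega)=k\ln(eL)/\sqrt L$, where $L\ge\Lambda$, and $L\le2\Lambda$ if $k\ge j/\Lambda$. By Lemma \ref{Nk}(a) and (d), $T_k(\omega)\le C\sqrt{kj\ln(e\Lambda)/\Lambda}\le CN_k(\omega)$. For $k\ge j$ we have $T_k(\omega)=0$, and $N_k(\omega)$ equals $k\ln(ej/m)/\sqrt L$ if $m\le j$ and $\sqrt{kj}$ otherwise. Altogether,
\[
\sqrt\Lambda\,N_k(\omega)\asymp\begin{cases}
\sqrt{kj\ln(e\Lambda)}+k\ln(e\Lambda)&k\le j\\
k\ln(ej\Lambda/k)&j\le k\le j\Lambda\\
\sqrt{kj\Lambda}&k\ge j\Lambda .
\end{cases}
\]
Equating this with $\eps j\Lambda$ gives the result.
\end{proof}

\end{document}
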